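\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.3cm]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The price of gentleness for arbitrary quantum experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurement is $\alpha$-gentle if it moves every state by at most $\alpha$ in trace distance. Butucea, Johannes and Stein found that gentleness multiplies the copy complexity of certifying a $d$-dimensional state by $d/\alpha^2$, although the state has $d^2-1$ parameters. We show that this factor reflects a general law. For states $\rho\succeq I/(2d)$, the complete transcript of \emph{any} $m$ adaptively chosen single-copy measurements can be reproduced, online, from $O((md+d^3\log d)/\alpha^2)$ gentle measurements. The first term is optimal. For inverse-polynomial simulation error, the second is optimal up to logarithms. For testing, the start-up term disappears if the original measurements are non-adaptive, and the price is also $d^{1+o(1)}/\alpha^2$ for adaptive tests on $d^{o(1)}$ copies. The law has exceptions. Against entangled measurements the worst-case price is $d^2/\alpha^2$ up to a logarithm, and there is an adaptive single-copy test of intermediate length whose price is at least $d^{6/5-o(1)}/\alpha^2$.
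\end{abstract}

\section{Introduction}
Most procedures in quantum statistics destroy the copies that they measure. A gentle measurement \citep{AR} instead leaves the state within trace distance $\alpha$ of where it was, whatever the outcome. \citet{BJS} asked how many additional copies this protection costs when each copy is measured separately. They studied the test
\begin{equation}\label{eq:cert}
H_0:\rho=I/d\qquad\text{vs.}\qquad H_1:\|\rho-I/d\|_{Tr}>\epsilon
\end{equation}
with fixed measurements, and proved that its complexity rises from $\Theta(d^2/\epsilon^2)$ to $\Theta(d^3/(\alpha^2\epsilon^2))$. As they stress, the factor $d/\alpha^2$ is unexpectedly small. The analogy with local privacy predicts $d^2/\alpha^2$, and this is what one pays for randomizing the outcome of a measurement with $d^2$ outcomes. Their algorithm avoids the loss through the structure of mutually unbiased bases.

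Is the factor $d/\alpha^2$ a feature of problem~\eqref{eq:cert}, or of gentleness itself? We answer this by comparing whole experiments. If gentle measurements can reproduce the data of a destructive experiment, then every procedure based on those data carries over, for every loss function.

\subsection{Related Work.}
\textbf{Gentleness.} Locally gentle measurements were introduced for qubits by \citet{BJSqubit}. In dimension $d$, \citet{BJS} treat certification and \citet{BJSest} treat state estimation. The non-gentle rate for~\eqref{eq:cert} with fixed measurements is due to \citet{Yu} and \citet{LA}. These works determine the rates of particular problems. We know of no earlier bound on the price of gentleness that is linear in $d$ and holds for all problems.

\medskip\noindent\textbf{Simulation.} The closest idea is the ``simulate-and-infer'' method of \citet{ACT}, in which short messages from many users are turned into one sample of a classical distribution. That setting has a single distribution on a fixed alphabet. Here every step may involve a new measurement, incompatible with the earlier ones and unknown until they have been answered.

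\medskip\noindent\textbf{Connections to Local Privacy.} Gentle measurements are essentially the locally differentially private ones \citep{AR,BJS}. Local privacy is polynomially equivalent to statistical queries \citep{KLNRS,AK}, but this does not say what an unrestricted sample costs. Our lower bounds start from information contraction in the style of \citet{DJW}. Our basic measurement can be viewed as a noncommutative form of RAPPOR \citep{EPK}.

\section{Main Results}
Throughout, $\alpha\in(0,1/4]$ and $C$ denotes universal constants. A simulator receives measurements one at a time and must name an outcome for each, while touching its own copies only gently (Definition~\ref{def:sim}). The following statement combines Theorem~\ref{thm:sim}, Proposition~\ref{prop:lower} and Theorem~\ref{thm:startup}.

\begin{theorem*}[Cost of gentle simulation]
Let $m\ge d\ge3$. Let $n^*$ be the least number of copies with which a locally $\alpha$-gentle simulator can answer $m$ adaptively chosen single-copy measurements, with total variation error $\alpha^2/(16d^5)$, for every $\rho\succeq I/(2d)$. Then
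\[
\frac1{C\alpha^2}\Big(md+\frac{d^3}{\log^2d}\Big)\le n^*\le\frac C{\alpha^2}\Big(md+d^3\log\frac d\alpha\Big).
\]
\end{theorem*}

\noindent\textbf{One Price for All Problems.} After a start-up cost that does not depend on $m$, one destructive measurement is worth $O(d/\alpha^2)$ gentle ones, however many outcomes it has. A lower bound on the spectrum is necessary: on states $\rho\succeq cI/d$ the worst-case price is $\Theta(d/(c\alpha^2))$. The price is therefore governed by the smallest eigenvalue. Remark~\ref{rem:all} gives the consequences for arbitrary states.

\medskip\noindent\textbf{Upper Bound via Delayed Payment.} Rejection sampling reduces a measurement to a few noisy evaluations of single outcome probabilities. One evaluation costs about $d^2/\alpha^2$ gentle measurements, but about $d$ of them can be bought together for the same price. Adaptivity appears to forbid buying in bulk, because the next evaluation depends on the previous answer. We get around this by converting gentle data into \emph{exactly} Gaussian data, which can be split and merged without loss. Each evaluation is split off at once from an isotropic reserve. The reserve is refilled later, in bulk, along the directions that were actually used.

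\medskip\noindent\textbf{The Limits of the Linear Law.} A test needs less than the whole transcript. For non-adaptive protocols we remove the start-up cost, and fixed measurements remain fixed (Theorem~\ref{thm:fixed}). Short adaptive tests also have a price nearly linear in $d$, on all states (Theorem~\ref{thm:short}). Since the law holds for short and for long adaptive tests, one would expect it for all of them. Theorem~\ref{thm:counter} shows that this is false. We do not determine the worst exponent for adaptive tests of intermediate length; it lies between $6/5$ and $2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\textbf{Original test on $m$ copies}&\textbf{Every problem}&\textbf{Some problem}\\\hline
non-adaptive&$O(d)$ (Thm.~\ref{thm:fixed})&$\Omega(d)$ (Prop.~\ref{prop:lower})\\
adaptive, $m\ge d^2\log d$&$O(d)$ (Thm.~\ref{thm:sim})&$\Omega(d)$ (Prop.~\ref{prop:lower})\\
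adaptive, $m=d^{o(1)}$&$d^{1+o(1)}$ (Thm.~\ref{thm:short})&$\Omega(d/\log d)$ (Prop.~\ref{prop:lower})\\
adaptive, any $m$&$O(d^2)$ (Thm.~\ref{thm:fixed})&$\Omega(d^{6/5}/\log^3d)$ (Thm.~\ref{thm:counter})\\
entangled&$O(d^2)$ (Thm.~\ref{thm:fixed})&$\Omega(d^2/\log d)$ (Prop.~\ref{prop:lower})
\end{tabular}
\caption{The price $\alpha^2n/m$ of replacing a test by a gentle one on $n$ copies, for states $\rho\succeq I/(4d)$.}
\end{table}

\section{Background on (quantum) statistics}
\subsection{States and measurements}
Let $d\ge2$ and let $\Hd$ be the real space of Hermitian $d\times d$ matrices, with inner product $\langle A,B\rangle=\Tr[AB]$ and norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the operator norm and $\|A\|_{Tr}=\frac12\Tr|A|$. Every orthonormal basis $(B_i)$ of $\Hd$ satisfies $\sum_iB_i^2=dI$. For $c\in(0,1]$, let $\mathcal S_c$ be the set of states $\rho\succeq cI/d$.

A measurement is a finite family $(M_y)$ of nonzero operators whose effects $E_y=M_y^*M_y$ sum to $I$. The family of effects is called a POVM. Outcome $y$ has probability $p_y=\langle E_y,\rho\rangle$ and leaves the state $M_y\rho M_y^*/p_y$.

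\subsection{Protocols}
A \emph{single-copy protocol} measures each of $m$ copies once. Each POVM may depend on a random seed and on the earlier outcomes. The seed and the outcomes form the \emph{transcript}. The protocol is \emph{non-adaptive} if the POVMs depend on the seed only, and \emph{fixed} if there is no seed either. An \emph{entangled protocol} is one POVM on $\rho^{\otimes m}$. A test \emph{solves} a problem if both of its error probabilities are at most $1/3$.

\subsection{Probabilistic tools}
Call a random variable $N\ge0$ \emph{$s$-light} if $\E e^{N/s}\le2$, where $s\ge1$. Suppose a procedure makes an $s_1$-light number of calls, each with a cost that is $s_2$-light given the past. For every integer $u\ge0$, its total cost exceeds $t$ with probability at most $2e^{-(u+1)/s_1}+2^ue^{-t/s_2}$. Taking $u=\lfloor t/s_2\rfloor$ shows that the total cost is $Cs_1s_2$-light.

We use three published results.
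\begin{enumerate}
\item[(T1)] \citep{Tropp} Let $A_i$ be Hermitian $r\times r$ matrices with $\|\sum A_i^2\|\le\sigma^2$, and let $\varepsilon_i$ be independent uniform signs. Then $\Prob(\|\sum\varepsilon_iA_i\|>t)\le2re^{-t^2/(2\sigma^2)}$ and $\E\|\sum\varepsilon_iA_i\|\le\sigma\sqrt{2\log(2r)}$.
\item[(T2)] \citep{BSS} For finitely many $u_j\in\mathbb R^r$ there are weights $w_j\ge0$, at most $4r$ of them nonzero, with $\sum u_ju_j^T\preceq\sum w_ju_ju_j^T\preceq9\sum u_ju_j^T$.
\item[(T3)] \citep{NP} Let $f$ be real analytic on a closed interval $\mathcal I\subset(0,1)$, with values in $(0,1)$. There is a procedure, called a Bernoulli factory, that turns independent tosses of a $p$-coin into one toss of an $f(p)$-coin for every $p\in\mathcal I$. The number of tosses is $s$-light, with $s$ depending only on $f$ and $\mathcal I$.
\end{enumerate}

\section{Gentle measurements}
A measurement is \emph{$\alpha$-gentle} if $\|\rho-M_y\rho M_y^*/p_y\|_{Tr}\le\alpha$ for all states and all possible outcomes. A single-copy protocol is \emph{locally $\alpha$-gentle} if all its measurements are $\alpha$-gentle. We allow it to be adaptive unless stated otherwise.

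\begin{definition}\label{def:sim}
An $(m,\delta)$-simulator on $\mathcal S_c$ holds $n$ copies of $\rho$. It receives $m$ POVMs in turn and names an outcome of each before it sees the next. It may measure each copy once, at any time, with an $\alpha$-gentle measurement of its choice. For every $\rho\in\mathcal S_c$ and every single-copy protocol supplying the POVMs, the law of the resulting transcript must be within total variation distance $\delta$ of the true law.
\end{definition}

We start from the duality in \citet[Section 4 and Appendix A]{BJS}. If every effect satisfies $\lambda_{\max}/\lambda_{\min}\le(\frac{1+\alpha}{1-\alpha})^2$, then the square roots of the effects form an $\alpha$-gentle measurement. Conversely, the effects of an $\alpha$-gentle measurement satisfy $\lambda_{\max}/\lambda_{\min}\le(\frac{1+2\alpha}{1-2\alpha})^2\le1+32\alpha$. We use this in the following form.

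\begin{lemma}\label{lem:dual}
\emph{(i)} A POVM with effects $\mu_z(I+\alpha X_z)$, where $\mu_z>0$ and $\|X_z\|\le1$, has an $\alpha$-gentle implementation.

\emph{(ii)} The effects of an $\alpha$-gentle measurement have the form $G_z=\mu_z(I+32\alpha X_z)$ with $0\preceq X_z\preceq I$, $\mu_z>0$ and $\sum_z\mu_z\le1$.
\end{lemma}

The next lemma is the dual form of the noncommutative Khintchine inequality of \citet{LPP}. Appendix~\ref{app} gives a short proof by the truncation argument of \citet{HM}.

\begin{lemma}\label{lem:lift}
Let $V_1,\dots,V_k\in\Hd$ satisfy $\sum V_i^2\preceq I$. There is an odd function $X:\{\pm1\}^k\to\Hd$ with $\|X(z)\|\le1$ and $2^{-k}\sum_zz_iX(z)=V_i/2$ for all $i$.
\end{lemma}

The effects $2^{-k}(I+\alpha X(z))$ then define an $\alpha$-gentle measurement. Since $X$ is odd, its outcome $Z\in\{\pm1\}^k$ satisfies
\begin{equation}\label{eq:moments}
\E Z_i=\tfrac\alpha2\langle V_i,\rho\rangle,\qquad \E ZZ^T=I_k,
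\end{equation}
and $Z$ multiplied by an independent uniform sign is uniform on $\{\pm1\}^k$.

For simulation we need exact laws as well as moments. The following lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $X\in\Hd$ with $\|X\|\le1$. There is a procedure that makes a $C\alpha^{-2}$-light number of $\alpha$-gentle measurements and, for every state $\rho$, outputs a variable whose law is exactly $\mathcal N(\langle X,\rho\rangle,1)$.
\end{lemma}

For a positive semidefinite operator $\Lambda$ on $\Hd$, a \emph{$\Lambda$-observation} is a Gaussian element of $\Hd$ with mean $\Lambda\rho$ and covariance $\Lambda$. Let $\mathcal R_V$ be the operator $A\mapsto\langle V,A\rangle V$. For $V\neq0$, an $\mathcal R_V$-observation is $gV$ with $g\sim\mathcal N(\langle V,\rho\rangle,1)$, and we identify it with $g$. Two operations need no knowledge of $\rho$.

\emph{Merging.} The sum $S$ of independent $\Lambda_1$- and $\Lambda_2$-observations $S_1,S_2$ is a $\Lambda$-observation, where $\Lambda=\Lambda_1+\Lambda_2$.

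\emph{Splitting.} Given $S$, the law of $S_1$ is $\mathcal N(\Lambda_1\Lambda^+S,\ \Lambda_1-\Lambda_1\Lambda^+\Lambda_1)$, where $\Lambda^+$ is the pseudoinverse. This law does not involve $\rho$. Drawing $S_1$ from it and putting $S_2=S-S_1$ turns a $\Lambda$-observation into \emph{independent} $\Lambda_1$- and $\Lambda_2$-observations.

\begin{lemma}\label{lem:bulk}
If $\|\sum_{i\le k}V_i^2\|\le v$, then a $(\sum_i\mathcal R_{V_i})$-observation can be generated with at most $36v+4(d^2+1)$ calls to Lemma~\ref{lem:gauss}.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lift} to the matrices $V_i/\sqrt v$. For $A\in\Hd$, Bessel's inequality for the function $z\mapsto\langle X(z),A\rangle$ gives
\[
2^{-k}\sum_z\langle X(z),A\rangle^2\ge\frac1{4v}\sum_i\langle V_i,A\rangle^2.
\]
Apply (T2) to the vectors $2^{-k/2}(1,X(z))\in\mathbb R\oplus\Hd$. After rescaling, we obtain at most $4(d^2+1)$ nonzero weights $w_z$ with $\sum w_z\le9$ and $4v\sum w_z\mathcal R_{X(z)}\succeq\sum_i\mathcal R_{V_i}$. Call Lemma~\ref{lem:gauss} $\lceil4vw_z\rceil$ times for each $X(z)$. Merge the results and split off the required observation.
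\end{proof}

\section{Gentle simulation of quantum experiments}
\subsection{A locally gentle simulation algorithm}
Let $\Phi$ be the standard normal distribution function. Apply (T3) to $f=\Phi^{-1}/4$ on $[\Phi(2/3),\Phi(2)]$, and feed the factory the signs of independent $\mathcal N(\theta,1)$ variables. For $\theta\in[2/3,2]$ it accepts with probability exactly $\theta/4$ and reads an $s$-light number of variables, where $s$ is universal. Put
\[
D=\frac dc,\quad L=\log\frac{2md}\delta,\quad b=\lceil48DL\rceil,\quad\beta=3sb,\quad\ell=D\beta,\quad J=\Big\lceil\frac{12m}b\Big\rceil.
\]

We may assume that each POVM has at most $d^2$ outcomes. Indeed, given a nontrivial relation $\sum t_yE_y=0$, the family $((1+ut_y)E_y)$ is a POVM for $u$ in a compact interval around $0$, and an effect vanishes at each endpoint. So every POVM is a mixture of POVMs with linearly independent effects. The simulator draws one of these, and we count the draw as part of the transcript.

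\begin{enumerate}
\item \emph{Start-up.} Use Lemma~\ref{lem:bulk} to generate two independent $\ell\,\Id$-observations. The first, divided by $\ell$, is the \emph{pilot} $\hat\rho$. The second is the \emph{reserve}.
\item \emph{Trials.} On receiving $(E_y)$, put $\hat p_y=\max\{\langle E_y,\hat\rho\rangle,\Tr E_y/D\}$. In one trial, propose $y$ with probability proportional to $\hat p_y$ and set $V=E_y/\hat p_y$. Run the factory on independent $\mathcal N(\langle V,\rho\rangle,1)$ variables. Repeat until a trial accepts, and name its $y$.
\item \emph{Withdrawals.} Obtain each variable requested by the factory by splitting an $\mathcal R_V$-observation off the reserve. This uses no copies.
\item \emph{Refills.} Group the trials, across all POVMs, into consecutive blocks of $b$. At the end of a block with withdrawals $V_1,\dots,V_k$, listed with repetitions, generate a fresh $(\sum\mathcal R_{V_i})$-observation by Lemma~\ref{lem:bulk} and merge it into the reserve.
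\end{enumerate}
The simulator gives up if a withdrawal would make $\|\sum V_i\|>\beta$ in the current block, if more than $J$ blocks are needed, or if its copies run out. It then answers arbitrarily.

\begin{theorem}\label{thm:sim}
For all $m\ge1$, $c\in(0,1]$ and $\delta\in(0,1)$, this algorithm is an $(m,\delta)$-simulator on $\mathcal S_c$ with
\[
n\le\frac C{\alpha^2}\Big(\frac{md}c+\frac{d^3}{c^2}\log\frac d{c\delta}\Big).
\]
\end{theorem}
\begin{proof}
Fix $\rho\in\mathcal S_c$ and a protocol. Until the last step we allow unlimited copies.

\emph{The reserve behaves like a fresh source.} Every withdrawal has $V\succeq0$ and $\Tr V\le D$. Hence $V^2\preceq DV$, and Cauchy--Schwarz gives $\langle V,A\rangle^2\le D\Tr[VA^2]$. As long as $\|\sum V_i\|\le\beta$, it follows that
\begin{equation}\label{eq:block}
\sum_i\mathcal R_{V_i}\preceq\ell\,\Id\qquad\text{and}\qquad\Big\|\sum_iV_i^2\Big\|\le\ell.
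\end{equation}
Let the \emph{history} consist of the seed, the pilot, and the POVMs, proposals, withdrawn values and factory decisions so far. We claim that, given the history, the reserve is an $(\ell\,\Id-\sum\mathcal R_{V_i})$-observation, where the sum runs over the current block.

This holds at the start. The next $V$ depends only on the history and on independent randomness. By~\eqref{eq:block} the split is possible. Its two parts are conditionally independent, so the claim survives a withdrawal. A refill restores $\ell\,\Id$ by merging. In particular, each withdrawn value has conditional law $\mathcal N(\langle V,\rho\rangle,1)$ given the history.

\emph{An ideal process.} Call a POVM \emph{good} if $|\langle E_y,\hat\rho\rangle-p_y|\le p_y/2$ for all $y$. Since $p_y\ge\Tr E_y/D$, a good POVM has $\hat p_y\in[p_y/2,3p_y/2]$. Therefore $\langle V,\rho\rangle=p_y/\hat p_y\in[2/3,2]$ and $\hat P:=\sum\hat p_y\in[1/2,3/2]$. A trial proposes and accepts $y$ with probability $p_y/(4\hat P)$. So it accepts with probability at least $1/6$, and the accepted outcome has law exactly $p$.

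Consider the process that runs the same trials with an unlimited source of fresh Gaussian variables. At the first POVM that is not good, it stops the trials and completes the transcript from the true law. Its transcript has the true law \emph{conditionally on the pilot}, and is therefore independent of the pilot. By the first step, it can be coupled with the simulator so that the two agree unless one of the following three events occurs in the ideal process.

\emph{(a) Some POVM is not good.} The error $\langle E_y,\hat\rho-\rho\rangle$ is centered Gaussian with variance $\|E_y\|_F^2/\ell\le D^2p_y^2/\ell$. By the independence just noted, the event has probability at most $2md^2e^{-\ell/(8D^2)}\le2md^2e^{-18L}$.

\emph{(b) One of the first $J$ blocks overflows.} Suppose trial $j$ withdraws $V^{(j)}$ a total of $N_j$ times, with $N_j=0$ for trials that do not take place. Given the past, $\E V^{(j)}=I/\hat P\preceq2I$ and $\E[e^{N_j/s}\mid V^{(j)}]\le2$. Since $0\preceq V^{(j)}/D\preceq I$, convexity of the exponential gives, conditionally on the past,
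\[
\E\exp\Big(\frac{N_jV^{(j)}}{sD}\Big)\preceq I+\E\Big[(e^{N_j/s}-1)\frac{V^{(j)}}D\Big]\preceq\Big(1+\frac2D\Big)I.
\]
Iterating the Golden--Thompson inequality over a block, as in \citet{AW}, yields $\E\Tr\exp(\sum_jN_jV^{(j)}/(sD))\le de^{2b/D}$. Thus $\|\sum_jN_jV^{(j)}\|>\beta$ has probability at most $de^{-b/D}$. Over $J\le12m$ blocks, the total is at most $12md\,e^{-48L}$.

\emph{(c) More than $Jb$ trials take place.} We have $Jb\ge\max\{12m,b\}$, and each trial accepts with conditional probability at least $1/6$. By Chernoff's bound, the event has probability at most $e^{-Jb/48}\le e^{-2L}$.

\emph{Counting copies.} The start-up applies Lemma~\ref{lem:bulk} to the matrices $\sqrt\ell B_i$, with $v=\ell d$. By~\eqref{eq:block}, each refill has $v=\ell$, and $\ell\ge d^2$. So the number of calls to Lemma~\ref{lem:gauss} is at most
\[
R=C(\ell d+J\ell)\le C(D^2dL+mD).
\]
Each call has a conditionally $C\alpha^{-2}$-light cost. Hence more than $C\alpha^{-2}(R+L)$ copies are needed with probability at most $2^Re^{-R-L}\le e^{-L}$. Since $e^{-L}=\delta/(2md)$, the four failure probabilities sum to less than $\delta$. Finally, $\log m\le\log(Dd)+m/(Dd)$ gives the stated form of the bound.
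\end{proof}

\begin{remark}\label{rem:all}
Let $\rho$ be any state and put $\rho_c=(1-c)\rho+cI/d\in\mathcal S_c$. Replacing each effect $G$ by $(1-c)G+c\Tr[G]I/d$ preserves the form in Lemma~\ref{lem:dual}(i), and produces on $\rho$ the statistics of $\rho_c$. So all our upper bounds apply to experiments on $\rho_c$. With $c=1/2$, distances between states are only halved. With $c=\delta/m$, we have $\|\rho_c^{\otimes m}-\rho^{\otimes m}\|_{Tr}\le\delta$.
\end{remark}

\subsection{Tests and estimators without start-up cost}
For any POVM $(E_y)$, the matrices $V_y=E_y/\sqrt{\Tr E_y}$ satisfy $\sum V_y^2\preceq\sum E_y=I$. (The operator $\sum\mathcal R_{V_y}$ is the super-operator $\mathcal H$ that \citet{BJS} use for their lower bound.) Measure $K$ copies as in~\eqref{eq:moments} and let $\bar Z$ be the average outcome. Then
\begin{equation}\label{eq:raw}
\check p_y=\tfrac2\alpha\sqrt{\Tr E_y}\,\bar Z_y\quad\text{satisfies}\quad\E\check p=p,\quad\Var\Big[\sum_yf_y\check p_y\Big]\le\frac4{K\alpha^2}\sum_yf_y^2\Tr E_y.
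\end{equation}
We insert independent estimates of this kind into a multilinear form, as is done with classical shadows \citep{HKP20}.

\begin{theorem}\label{thm:fixed}
Let $\eta\in(0,1]$ and let $f$ be a real function of the outcomes of a protocol on $m$ copies. There are a fixed locally $\alpha$-gentle protocol on $mK$ copies and a statistic $\tilde f$ such that $\E\tilde f=\E f$ and $\Var\tilde f\le\eta\Var f$ for all $\rho\in\mathcal S_c$. One may take
\begin{enumerate}
\item[(i)] $K=\lceil4d/(\eta c\alpha^2)\rceil$ if the protocol is a fixed single-copy protocol;
\item[(ii)] $K=\lceil4d^2/(\eta c\alpha^2)\rceil$ if the protocol is entangled.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For one POVM, put $u_y=\Tr E_y/d$ and $q=\check p+(1-\sum_y\check p_y)u$. This estimator of $p$ is unbiased. Since $p\ge cu$, the bound~\eqref{eq:raw} gives, for every function $g$,
\[
\Var\Big[\sum_yg_yq_y\Big]\le\frac{4d}{K\alpha^2}\Var_ug\le\frac{4d}{cK\alpha^2}\Var_pg\le\eta\Var_pg.
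\]
Take independent estimators $q^{(t)}$ for the $m$ POVMs and set $\tilde f=\sum f(y_1,\dots,y_m)\prod_tq^{(t)}_{y_t}$.

On functions of $y_t$, consider the quadratic forms $\mathsf m_t(g)=|\E g|^2$, $\mathsf v_t(g)=\Var g$ and $\tilde{\mathsf v}_t(g)=\Var\sum_yg_yq^{(t)}_y$. Second moments tensorize under independence, so
\begin{equation}\label{eq:tensor}
\Var f=\sum_{\emptyset\ne T\subseteq[m]}\Big(\bigotimes_{t\in T}\mathsf v_t\otimes\bigotimes_{t\notin T}\mathsf m_t\Big)(f).
\end{equation}
The same formula holds for $\Var\tilde f$ with $\tilde{\mathsf v}_t$ in place of $\mathsf v_t$. Tensor products preserve the order of positive forms, and $\tilde{\mathsf v}_t\preceq\eta\mathsf v_t$. This proves (i).

(ii) Let $(B_i)$ be an orthonormal basis of the traceless Hermitian matrices and use $V_i=B_i/\sqrt d$ in~\eqref{eq:moments}. The estimator $Q=I/d+(2\sqrt d/\alpha)\sum\bar Z_iB_i$ is unbiased for $\rho$. For every complex matrix $A$,
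\[
\Var\Tr[AQ]\le\frac{4d}{K\alpha^2}\min_{x\in\mathbb C}\|A-xI\|_F^2\le\eta\,\mathsf v(A),\qquad\mathsf v(A):=\Tr[\rho A^*A]-|\Tr[\rho A]|^2.
\]
For the entangled POVM $(E_y)$, put $F=\sum f(y)E_y$ and $\tilde f=\Tr[F(Q^{(1)}\otimes\dots\otimes Q^{(m)})]$. The expansion~\eqref{eq:tensor}, now for Hermitian forms on $\mathbb C^{d\times d}$, gives $\Var\tilde f\le\eta(\Tr[\rho^{\otimes m}F^2]-(\E f)^2)$. It remains to note that $F^2\preceq\sum f(y)^2E_y$.
\end{proof}

If $f\in\{0,1\}$ solves a testing problem, take $\eta=1/27$ and compare $\tilde f$ with $1/2$. By Chebyshev's inequality this also solves the problem. For a non-adaptive protocol with a seed, apply (i) with $\eta=1$ given the seed, and average $27$ independent runs. Applied coordinatewise, the theorem transfers every estimator under squared Euclidean loss. Together with Remark~\ref{rem:all} and the non-gentle tests of \citet{Yu} and \citet{LA}, it recovers the upper bound of \citet{BJS}.

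For short adaptive tests, we project~\eqref{eq:raw} onto the probability simplex in a norm determined by the rest of the protocol. This borrows from the projection mechanism of \citet{NTZ}.

\begin{theorem}\label{thm:short}
For every adaptive single-copy test on $m$ copies and every $\delta\in(0,1)$, there is a locally $\alpha$-gentle test on $m\lceil128m^3d\log d/(\alpha\delta)^2\rceil$ copies whose acceptance probability is within $\delta$ of the original one, for every state.
\end{theorem}
\begin{proof}
Condition on the seed. For a sequence $h$ of outcomes, let $0\preceq W_h\preceq I$ be the effect of eventual acceptance, acting on the remaining copies. Let $v(h)$ be its expectation in the corresponding tensor power of $\rho$. If $p$ is the law of the next outcome, then $v(h)=\sum_yp_yv(hy)$.

At $h$, form $\check p$ from $K=\lceil128m^3d\log d/(\alpha\delta)^2\rceil$ fresh copies. Choose a probability vector $q$ minimizing $\|\sum_y(q_y-\check p_y)W_{hy}\|$, and draw the next outcome from $q$. Since $p$ is a candidate in this minimization,
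\[
\Big|\sum_yq_yv(hy)-v(h)\Big|\le2\Big\|\sum_y(\check p_y-p_y)W_{hy}\Big\|.
\]
Symmetrization turns the $K$ outcomes $Z$ into uniform sign vectors. The matrices $W_{hy}$ have dimension at most $d^{m-1}$, and $\sum_y\Tr[E_y]W_{hy}^2\preceq dI$. By (T1), the expectation of the right-hand side is at most
\[
\frac8{\alpha K}\,\E\Big\|\sum_{j\le K}\sum_y\varepsilon_{jy}\sqrt{\Tr E_y}\,W_{hy}\Big\|\le\frac8\alpha\sqrt{\frac{2dm\log d}K}\le\frac\delta m.
\]
Summing over the $m$ steps completes the proof.
\end{proof}

\section{Optimality of the algorithms}
All lower bounds below hold against adaptive gentle protocols. Put $a=32\alpha$. By Lemma~\ref{lem:dual}(ii), outcome $z$ of a gentle measurement has probability $\mu_z(1+a\langle X_z,\rho\rangle)\ge\mu_z$. Its log-likelihood ratio between $\rho$ and $\sigma$ is therefore at most $a|\langle X_z,\rho-\sigma\rangle|$ in absolute value. Bounding relative entropy by $\chi^2$ and using the chain rule, we also obtain
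\begin{equation}\label{eq:KL}
\KL(\Prob_\rho\|\Prob_\sigma)\le a^2\sum_{t=1}^n\E_\rho\sum_z\mu_{t,z}\langle X_{t,z},\rho-\sigma\rangle^2.
\end{equation}

\begin{proposition}\label{prop:lower}
\emph{(i)} Let $d\ge3$, $c\le1/2$ and $m\ge10d/c$. There are two states in $\mathcal S_c$ that $m$ measurements in a fixed basis distinguish with error at most $1/10$, while a locally $\alpha$-gentle test needs $md/(Cc\alpha^2)$ copies.

\emph{(ii)} Let $d$ be a power of $2$. There are two testing problems on $\mathcal S_{1/2}$ that are solved with $O(\log d)$ copies, the first by a fixed basis and the second by measurements on pairs of copies. Locally $\alpha$-gentle tests for them need $d/(C\alpha^2)$ and $d^2/(C\alpha^2)$ copies, respectively.
\end{proposition}
\begin{proof}
(i) Put $\gamma^2=10d/(mc)\le1$ and
\[
\rho_\pm=\frac{2c}dI\pm\frac{c\gamma}d\big(\proj1-\proj2\big)+(1-2c)\proj3.
\]
The difference between the counts of outcomes $1$ and $2$ has mean $\pm2mc\gamma/d$ and variance at most $4mc/d$. By Chebyshev's inequality, its sign errs with probability at most $1/10$. The right-hand side of~\eqref{eq:KL} is at most $na^2(2c\gamma/d)^2=40na^2c/(md)$, and Pinsker's inequality gives the claim.

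(ii) Let $\mathcal P$ be a set of non-identity Pauli matrices. Test $I/d$ against the states $(I+P/2)/d$ with $P\in\mathcal P$. We have $\sum_P\langle X,P\rangle^2\le d^2$ whenever $\|X\|\le1$. So the average of~\eqref{eq:KL} over $P$ is at most $na^2/(4|\mathcal P|)$, and $|\mathcal P|/(C\alpha^2)$ copies are needed.

For the $d-1$ diagonal non-identity Pauli matrices, $O(\log d)$ basis measurements estimate every $\Tr[P\rho]$ to constant accuracy. For all $d^2-1$ of them, the operators $P\otimes P$ commute, so $O(\log d)$ pairs estimate every $\Tr[P\rho]^2$, as in \citet{HKP21}.
\end{proof}

Part (i) shows that the first term in Theorem~\ref{thm:sim} is optimal. We turn to the second term. A simulator that cannot foresee the next basis must either store information in all directions or pay for each answer separately.

\begin{theorem}\label{thm:startup}
If $\delta\le\alpha^2/(16d^5)$, then every $(m,\delta)$-simulator on $\mathcal S_{1/2}$ has
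\[
n\ge\frac1{C\alpha^2}\min\Big\{\frac{md^2}{\log d},\ \frac{d^3}{\log^2d}\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume $1\le n\le d^3/\alpha^2$. Submit $m$ independent Haar-random bases, and let $P_t$ be the rank-one projector named at step $t$. In the true experiment, $\E_\rho P_t=(I+\rho)/(d+1)$.

Let $(B_i)$ be an orthonormal basis of the traceless Hermitian matrices. For $|x|\le1/(2d)$, the state $I/d+xB_i$ lies in $\mathcal S_{1/2}$. Let $F_i(x)$ be the simulated expectation of $\sum_t\langle B_i,P_t\rangle$ in this state. It is a polynomial of degree at most $n$, and it is within $2m\delta$ of $mx/(d+1)$. Bernstein's inequality for polynomials gives $|F_i'(0)-m/(d+1)|\le4nm\delta d$. Summing over $i$,
\begin{equation}\label{eq:div}
\sum_iF_i'(0)\ge m(d-1)-4nm\delta d^3\ge md/4.
\end{equation}

From now on, expectations are taken at $\rho=I/d$. A gentle outcome with effect $G$ has score $\xi=dG/\Tr G-I$. The scores are traceless martingale differences, and $\|\xi\|\le a$ by Lemma~\ref{lem:dual}(ii). Let $S_t$ be the sum of all scores obtained before basis $t+1$ is revealed, with $S_m$ the sum of all scores. Differentiating the likelihood gives
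\[
\sum_iF_i'(0)=\sum_t\E\langle P_t,S_t\rangle=\sum_t\E\langle P_t,S_{t-1}\rangle+\sum_t\E\langle P_t,S_t-S_{t-1}\rangle.
\]

Consider the first sum. Let $A$ be traceless with eigenvalues $\lambda_j$, let $g$ be a standard complex Gaussian vector, and put $v=g/\|g\|$. Then $d\,v^*Av=\E[g^*Ag\mid v]$. Moreover, $g^*Ag$ has the law of $\sum\lambda_j(\mathcal E_j-1)$ with independent standard exponentials $\mathcal E_j$. By Jensen's inequality, $\E\exp(d\,v^*Av/(2\|A\|_F))\le e^{1/4}$. For a Haar basis $(v_y)$, it follows that
\[
\E\max_yv_y^*Av_y\le3\|A\|_F\,\frac{\log d}d.
\]
Basis $t$ is independent of $S_{t-1}$, and $\E\|S_{t-1}\|_F^2\le nda^2$. So the first sum is at most $3ma\sqrt{n/d}\,\log d$.

For the second sum, suppose $S_t-S_{t-1}$ contains $n_t$ scores. Given the past and basis $t$, each $Y_y=v_y^*(S_t-S_{t-1})v_y$ is a stopped martingale with increments bounded by $a$. Hence $\E\exp(uY_y-u^2a^2n_t/2)\le1$ for $u>0$, and
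\[
\E\max_yY_y\le\frac{\log d}u+\frac{ua^2}2\E n_t.
\]
Since $\sum n_t\le n$, optimizing $u$ bounds the second sum by $a\sqrt{2mn\log d}$. By~\eqref{eq:div}, one of the two bounds is at least $md/8$, which proves the theorem.
\end{proof}

For $m\ge d$ this gives $n\ge d^3/(C\alpha^2\log^2d)$. That bound also covers the term $md$ when $m<20d$, so the theorem of Section 2 is proved.

Our last result shows that the linear law can fail even when the original measurements are unentangled and only one bit is to be decided. In the example, one rare outcome tells the experimenter which basis to examine next. Gentle measurements learn a little about every possible pointer, but cannot single one out.

\begin{theorem}\label{thm:counter}
For all sufficiently large powers of two $d$, there is a testing problem on $\mathcal S_{1/4}$ that an adaptive single-copy protocol solves with $Cd^{2/5}\log^2d$ copies, while every locally $\alpha$-gentle test needs at least $d^{8/5}/(C\alpha^2\log d)$ copies.
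\end{theorem}
\begin{proof}
Write $\mathbb C^d=\mathbb C^q\oplus\mathbb C^q$ with $q=d/2$, and put
\[
B=\lceil d^{3/5}\rceil,\qquad r=d^{2/5},\qquad\tau=d^{-4/5},\qquad\gamma=(128\,r\log d)^{-1/2}.
\]
Let $|0\rangle,\dots,|B\rangle$ be standard basis vectors of the first summand. The non-identity Pauli matrices on the second summand split into $q+1$ commuting classes $\mathcal P_i$ of size $q-1$, as in the usual construction of mutually unbiased bases. Extend them by zero to $\mathbb C^d$. For $S\subseteq[B]$, define the state
\[
\rho_S=\frac I{2d}+\tau\sum_{i\in S}\proj i+\Big(\frac12-\tau|S|\Big)\proj0.
\]
Both hypotheses require $r/2\le|S|\le2r$. Under $H_0$ the state is $\rho_S$. Under $H_1$ it is $\rho_S+\Delta$, where
\[
\Delta=\frac\gamma d\sum_{i\in S}\varepsilon_iP_i,\qquad P_i\in\mathcal P_i,\quad\varepsilon_i=\pm1,\quad\|\Delta\|\le\frac1{4d}.
\]

\emph{A non-gentle test.} Measure in the standard basis until an outcome $i\in[B]$ appears. This takes at most $2d/B\le2d^{2/5}$ copies on average. The outcome lies in $S$ with probability at least $\tau|S|/(\tau|S|+B/(2d))\ge1/3$.

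Next, measure $C\gamma^{-2}\log d$ copies in a common eigenbasis of $\mathcal P_i$. With probability at least $1-1/d$, this estimates $\Tr[P\rho]$ to within $\gamma/8$ for all $P\in\mathcal P_i$. These values all vanish under $H_0$. Under $H_1$, one of them is $\pm\gamma/2$ if $i\in S$. A constant number of repetitions, with the waiting times truncated, solves the problem.

\emph{Gentle measurements do not locate $S$.} Suppose $na^2\tau^2\le1/(8\log d)$. Let $S$ contain each $i\in[B]$ independently with probability $\pi=r/B\le1/2$, and run the gentle protocol on $\rho_S$.

The states $\rho_{S\cup\{i\}}$ and $\rho_{S\setminus\{i\}}$ differ by $\tau(\proj i-\proj0)$. So their log-likelihood ratio has increments bounded by $a\tau$, with conditional means at most $a^2\tau^2$ under the first state. By Azuma's inequality, it exceeds $1$ with probability at most $e^{-1/(8na^2\tau^2)}\le1/d$.

Let $w_1,\dots,w_B\ge0$ be functions of the transcript with $\sum w_i\le1$. The last bound gives $\E[w_i\mid i\in S]\le e\,\E[w_i\mid i\notin S]+1/d\le2e\,\E w_i+1/d$. Therefore
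\begin{equation}\label{eq:hide}
\E\sum_{i\in S}w_i\le\pi(2e+1)\le7\pi.
\end{equation}

\emph{Gentle measurements do not detect $\Delta$.} Given $S$, draw the $P_i$ and $\varepsilon_i$ independently and uniformly. Reset $\Delta$ to $0$ if the condition on $|S|$ or on $\|\Delta\|$ fails. By Chernoff's bound and (T1), this has probability $o(1)$. For $\|X\|\le1$,
\[
\E_\Delta\langle X,\Delta\rangle^2\le\frac{\gamma^2}{d^2(q-1)}\sum_{i\in S}\sum_{P\in\mathcal P_i}\langle X,P\rangle^2\le\frac{\gamma^2}d\sum_{i\in S}w_i(X),
\]
where $w_i(X)=q^{-2}\sum_{P\in\mathcal P_i}\langle X,P\rangle^2$ satisfies $\sum_iw_i(X)\le1$. Insert this in~\eqref{eq:KL}, and apply~\eqref{eq:hide} at each time $t$ to the weights $\sum_z\mu_{t,z}w_i(X_{t,z})$. We obtain
\[
\E\,\KL(\Prob_{\rho_S}\|\Prob_{\rho_S+\Delta})\le\frac{7na^2\gamma^2\pi}d=\frac{7na^2}{128\,Bd\log d}\le\frac1{\log^2d},
\]
because $Bd\ge\tau^{-2}$. By Pinsker's inequality, the two worst-case errors of any test sum to at least $1-o(1)$. A test that solves the problem must therefore have $n>d^{8/5}/(8a^2\log d)$.
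\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:lift} and~\ref{lem:gauss}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $z$ be uniform on $\{\pm1\}^k$ and put $S=\sum z_iV_i$. Using $(A+A^*)^2\preceq2(AA^*+A^*A)$, we have
\[
\E S^4=\Big(\sum_iV_i^2\Big)^2+\sum_{i<j}(V_iV_j+V_jV_i)^2\preceq I+2\sum_{i,j}V_iV_j^2V_i\preceq3I.
\]
Let $T_0(z)$ be $S$ with its eigenvalues clipped to $[-1,1]$. This is an odd function of $z$. Since $(|x|-1)_+\le x^2/4$, we have $\E(S-T_0)^2\preceq\frac3{16}I$. By Bessel's inequality, the residuals $V_i'=V_i-\E z_iT_0=\E z_i(S-T_0)$ satisfy $\sum V_i'^2\preceq I/4$.

Apply the same construction to $2V_i'$, rescale, and continue. This yields odd functions $T_j$ with $\|T_j\|\le2^{-j}$ and $\sum_{j\ge0}\E z_iT_j=V_i$. Take $X=\frac12\sum_jT_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $\theta=\langle X,\rho\rangle$ and $K=\lceil1/\alpha\rceil$. By Lemma~\ref{lem:dual}(i), the POVM $\frac12(I\pm X/(4K))$ has an $\alpha$-gentle implementation. It returns a sign with mean $x=\theta/(4K)$.

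\emph{Amplification.} Add such signs until the sum reaches $\pm K$. By the gambler's ruin formula, the final sign has mean $y=\tanh(K\artanh x)$, and $|y|\le K|x|\le1/4$. By Wald's identity, the expected duration is $Ky/x\le K^2$; it equals $K^2$ if $x=0$. The same bound with $2K$ in place of $K$ shows that the expected remaining time from any position is at most $4K^2$. So the duration is $CK^2$-light.

\emph{Linearization.} We have $\theta=\psi(y)$ with $\psi(y)=4K\tanh(\artanh(y)/K)$. On the complex disc $|y|\le3/4$, we have $|\artanh y|<1$ and hence $|\psi|\le4\tan1<7$. Cauchy's estimate gives
\[
\theta=\sum_{k\ge1}c_k(2y)^k,\qquad|c_k|\le7(2/3)^k,\qquad\sum_k|c_k|\le14.
\]
By (T3) for $p\mapsto2p-\frac12$ on $[\frac38,\frac58]$, we can produce signs with mean $2y$. With probability $|c_k|/14$, output $\sgn(c_k)$ times the product of $k$ such signs. With the remaining probability, output a uniform sign. The result is a sign with mean exactly $\vartheta=\theta/14$.

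\emph{From signs to Gaussians.} We use a Poisson acceptance step, as in the exact simulation of diffusions \citep{BPR}. Propose $g$ with density proportional to $e^{-g^2/2+|g|}$. Draw a Poisson$(2|g|)$ number of signs with mean $\vartheta$, and accept if all of them equal $\sgn g$. This happens with probability $e^{-|g|+g\vartheta}$. The accepted value therefore has law $\mathcal N(\vartheta,1)$, and a proposal is accepted with probability at least $1/(2\sqrt e)$. The sum of $196$ accepted values, divided by $14$, has law $\mathcal N(\theta,1)$.

The procedure has a bounded number of layers. The lowest uses a $CK^2$-light number of copies, and every other layer makes a $C$-light number of calls to the one below. The total number of copies is thus $C\alpha^{-2}$-light.
\end{proof}
\end{document}
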